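# ON LOCAL SOLVABILITY WITH PIECEWISE LINEAR DIRECTIONAL DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many constraints on a Banach space are considered, where the constraint sets are finite unions of convex polyhedra, and the constraint function is a piecewise linear map plus a remainder whose Lipschitz constant tends to zero at the given point. A condition on the linearized system is obtained which is necessary and sufficient for local solvability under every such remainder. It is Robinson's condition with the constant right side replaced by a continuous vector field; the version with constant right side, suggested by Craven, is not sufficient. For the same class of constraints, the method describes all tangent cones compatible with given first order data, and gives the strongest first order necessary condition for a minimum. The class includes disjunctive and complementarity constraints with continuously differentiable data. In finite dimensions the conditions are unchanged if the remainders are required to be infinitely differentiable.

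2020 *Mathematics subject classification*: 90 C 46, 49 J 53, 90 C 33.

## 1. Introduction and preliminaries

This paper concerns first order conditions for the problem

$$(1)\qquad \operatorname*{Minimize}_{x\in X} f(x)\ \text{ subject to } -g(x)\in S,\ -h(x)\in T,\ x\in\Delta,$$

at a feasible point, taken to be $0$. Here $X$ is a Banach space, and $S$ is a closed convex cone with interior in a normed space $Y$. The functions $f\colon X\to\mathbf R$ and $g\colon X\to Y$ are locally Lipschitz and have directional derivatives at $0$. The sets $T\subset\mathbf R^m$ and $\Delta\subset X$ are closed cones, which need not be convex. Finally $h=\phi-\psi$, where $\phi=h'(0;\cdot)$ and $\psi\colon X\to\mathbf R^m$ is a *remainder*, meaning that

$$(2)\qquad \psi(0)=0,\qquad \|\psi(x)-\psi(x')\|=o(\|x-x'\|)\quad\text{as } x,x'\to0.$$

Put

$$(3)\qquad G=\{(x,y)\colon x\in\Delta,\ y\in\phi(x)+T\},\quad M(\psi)=\{x\colon (x,\psi(x))\in G\},\quad Z=M(0).$$

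Thus $M(\psi)$ is the solution set of the last two constraints of (1), and $Z$ is that of their linearization. The *tangent cone* to $M(\psi)$ consists of the limits of sequences $d_k$ with $\alpha_kd_k\in M(\psi)$ and $\alpha_k\downarrow0$. The constraints are *locally solvable in the direction* $c\in Z$ if $M(\psi)$ contains points $\alpha c+o(\alpha)$ for all small $\alpha>0$. They are *locally solvable* if this holds for each $c\in Z$.

For linear $\phi$ and convex $T$ and $\Delta$, local solvability follows from the condition of Robinson [12],

$$(4)\qquad \phi(\Delta)+T=\mathbf R^m.$$

Craven [2, Section 4] conjectured that a condition of this kind would also serve for nonlinear $\phi$, given a bound on the remainder, and he proposed the bound (2). Section 6 shows that (4) itself does not serve. The weakest condition which does is found here, under the following standing hypothesis. Write $\pi(x,y)=y$.

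**(H)** *The cone $G$ is a union of finitely many closed convex cones, called pieces, and $\pi$ maps every intersection of pieces onto a polyhedral cone.*

Hypothesis (H) holds when $\phi$ is continuous and piecewise linear, and $T$ and $\Delta$ are finite unions of convex polyhedral cones. (Polyhedral means defined by finitely many continuous linear inequalities.) It therefore covers, locally, any constraint $F(x)\in D$ with $F$ continuously differentiable and $D\subset\mathbf R^m$ a finite union of convex polyhedra. Complementarity constraints have this form, as do equations built from $C^1$ functions by finitely many sums, maxima and minima.

For $z\in G$, let $G(z)$ be the intersection of the pieces containing $z$, and let $K(z)=\pi(G(z))$. Then $\pi z\in K(z)$, and $K(\alpha z)=K(z)$ for $\alpha>0$. Since the pieces are closed,

$$(5)\qquad G(z')\supset G(z)\ \text{ and }\ K(z')\supset K(z)\quad\text{for all } z'\in G\text{ near } z.$$

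An *escape field* on a relatively open set $U\subset G$ is a continuous map $u\colon U\to\mathbf R^m$ such that

$$(6)\qquad u(z)\notin K(z)\quad\text{for every } z\in U.$$

A set $B\subset Z$ *carries an escape field* if there is one on some $U\supset B\times\{0\}$. When there is only one piece, a nonempty set carries an escape field exactly when (4) fails. In general, the absence of escape fields is a Robinson condition in which the right side may vary continuously with the point.

Three results are proved under (H).

- Local solvability in a direction $c\neq0$ holds for every remainder exactly when $\{c\}$ carries no escape field (Theorem 2).
- A closed cone $C\subset Z$ is the tangent cone for some remainder exactly when $Z\setminus C$ carries an escape field (Theorem 3).
- The first order data of (1) can occur at a local minimum exactly when the set of linearized descent directions carries an escape field (Theorem 4).

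Earlier conditions for solvability come mainly from two sources. One is the iteration of Graves [8], which applies when the linearized system, or one of its pieces, is metrically regular (see [4]). Regularity is tested by the criterion of Mordukhovich [11]. For the associated stationarity conditions, including piecewise and directional versions, see Scheel and Scholtes [14] and Gfrerer [6]; for quasidifferential conditions see Dolgopolik [3]. The other source is degree theory, as used by Gowda and Pang [7] and by Griewank and others [9].

The closest exact result is the extendability criterion of Franek and Krčál [5], which concerns perturbations that are only continuous and uniformly small. Under (2) the answer is different. Section 6 gives a system which is locally solvable for every remainder, although it is not regular and its zeros can be removed by small continuous perturbations. I know of no earlier necessary and sufficient condition under (2) for these nonconvex systems.

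Some coordinates will be needed. Cut $\mathbf R^m$ by the coordinate hyperplanes and by the hyperplanes defining the finitely many cones $K(z)$, and triangulate the result. This gives a simplicial fan $\Theta$ covering $\mathbf R^m$, such that each $K(z)$ is a union of cones of $\Theta$. Choose one generator on each ray of $\Theta$. Let $W$ be the set of these generators, and $q$ their number.

Each $y\in\mathbf R^m$ has a unique expression $y=\sum_{w\in W}y_ww$, in which $y_w\geqslant0$ and $\operatorname{supp}y=\{w\colon y_w>0\}$ generates a cone of $\Theta$. The coordinates $y_w$ are continuous and piecewise linear; let $L$ be a common Lipschitz constant for them. The choice of $\Theta$, and the convexity of $K(z)$, give

$$(7)\qquad y\in K(z)\iff\operatorname{supp}y\subset K(z).$$

The space $X\times\mathbf R^m$ is given the sum norm, and the distance to the empty set is $\infty$.

**LEMMA 1.** *There is a continuous map $b\colon G\to X$ such that $(b(z),0)\in G(z)$ for all $z$, and $b(x,0)=x$ for $x\in Z$. There is also a constant $N>0$ such that, for each $w\in W$, some continuous map $\xi_w$, from the relatively open set $\{z\in G\colon w\in K(z)\}$ into $X$, satisfies*

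$$(\xi_w(z),w)\in G(z),\qquad\|\xi_w(z)\|\leqslant N.$$

PROOF. By Michael's theorem [10], a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. For $b$, assign to $z=(x,y)$ the set $\{x\}$ if $y=0$, and the set $\{p\colon(p,0)\in G(z)\}$ otherwise. The latter set contains $0$, and lower semicontinuity follows from (5).

There are only finitely many cones $G(z)$. Hence $N$ can be chosen so that the set $\{\xi\colon\|\xi\|\leqslant N,\ (\xi,w)\in G(z)\}$ is nonempty whenever $w\in W\cap K(z)$. By (5), Michael's theorem applies to these sets also. ∎

A *labelling* of a relatively open set $U\subset G$ assigns to each $z\in U$ a set $\Lambda(z)\subset W$, in such a way that

(L1) $\Lambda(z)$ generates a cone of $\Theta$;

(L2) $\Lambda(z')\supset\Lambda(z)$ for all $z'\in U$ near $z$;

(L3) $\Lambda(z)\not\subset K(z)$.

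**LEMMA 2.** *There is an escape field on $U$ if and only if $U$ has a labelling. In that case, for every $\delta>0$, there is a map $\psi\colon X\to\mathbf R^m$, with supremum norm and Lipschitz constant at most $\delta$, such that*

$$(8)\qquad M(\psi)=\{x\in Z\colon(x,0)\notin U\},\qquad\psi=0\ \text{ on } M(\psi).$$

*If $(0,0)\notin U$, then $\psi$ is a remainder. If $X$ is finite-dimensional, $\psi$ may be chosen of class $C^\infty$, with all derivatives vanishing on $M(\psi)$.*

PROOF. If $u$ is an escape field, then $\Lambda(z)=\operatorname{supp}u(z)$ is a labelling, by continuity and (7).

Conversely, let $\Lambda$ be a labelling. By (L2), the set $A_w=G\setminus\{z\in U\colon w\in\Lambda(z)\}$ is closed. Define, on all of $X\times\mathbf R^m$,

$$\chi(z)=\eta\sum_{w\in W}\theta_w(z)w,\qquad\theta_w(z)=\min\{1,\operatorname{dist}(z,A_w)\}^2.$$

Take $\eta>0$ so small that the supremum norm and the Lipschitz constant of $\chi$ are at most $\delta/(1+\delta)$. By (L1), $\operatorname{supp}\chi(z)=\Lambda(z)$ for $z\in U$. So $\chi$ is an escape field on $U$, by (L3) and (7). Also $\chi=0$ on $G\setminus U$.

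By the contraction principle, the equation $y=\chi(x,y)$ has a unique solution $y=\psi(x)$, and $\psi$ satisfies the stated bounds. Suppose that $z=(x,\psi(x))\in G$. Then $\chi(z)=\pi z\in K(z)$, so $z\notin U$, and hence $\psi(x)=0$. Conversely, if $(x,0)\in G\setminus U$, then $\chi(x,0)=0$, so $\psi(x)=0$ and $x\in M(\psi)$. This proves (8).

If $(0,0)\notin U$, then $\psi(0)=0$, and the Lipschitz constant of $\chi$ on the ball of radius $r$ about the origin tends to zero with $r$. Hence $\psi$ satisfies (2).

In finite dimensions, take instead for $\theta_w$ a bounded, Lipschitz, nonnegative $C^\infty$ function whose zero set is $A_w$, and whose derivatives all vanish there. A rapidly convergent sum of bump functions has these properties. Then $\psi$ is $C^\infty$ by the implicit function theorem. The identity $\psi(x)=\chi(x,\psi(x))$ shows that its derivatives vanish on $M(\psi)$. ∎

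## 2. A theorem of the alternative

Put $\rho=\tfrac32qNL$. This constant depends only on $G$ and on the choices made above.

**THEOREM 1.** *Assume* (H), *and let $B$ be any subset of $Z$. Then exactly one of the following statements holds.*

(I) *For every $\psi\colon X\to\mathbf R^m$ with Lipschitz constant at most $1/(2\rho)$, there is $p\in B$ such that*

$$\operatorname{dist}(p,M(\psi))\leqslant\rho\|\psi(p)\|.$$

(II) *The set $B$ carries an escape field.*

PROOF. Assume (II), and take $\psi$ from Lemma 2 with $\delta=1/(2\rho)$. If $M(\psi)$ is empty, then (I) fails. Otherwise $M(\psi)$ is a closed set, disjoint from $B$, on which $\psi$ vanishes. So, for each $p\in B$,

$$\rho\|\psi(p)\|\leqslant\tfrac12\operatorname{dist}(p,M(\psi))<\operatorname{dist}(p,M(\psi)),$$

and again (I) fails.

Now assume that (I) fails for some $\psi$. With $b$ and $\xi_w$ from Lemma 1, the set

$$U=\{z\in G\colon\operatorname{dist}(b(z),M(\psi))>\rho\|\psi(b(z))\|\}$$

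is relatively open and contains $B\times\{0\}$. By Lemma 2, it is enough to construct a labelling of $U$.

Denote the coordinates of $\psi(x)$ by $\psi_w(x)$. Each has Lipschitz constant at most $L/(2\rho)=1/(3qN)$. For $z\in U$ put $F(z)=W\cap K(z)$. For each subset $E\subset F(z)$, consider the equation

$$(9)\qquad x=b(z)+\sum_{w\in E}\psi_w(x)\,\xi_w(z).$$

Its right side is a contraction in $x$ with constant $\tfrac13$, so it has a unique solution $x_E(z)$. For fixed $E$, this solution is continuous in $z$ on the relatively open set where $E\subset F(z)$. Put

$$r_E(z)=\max_{w\notin E}\psi_w(x_E(z)),$$

with the value $0$ if $E=W$. Thus $x_E$ compensates for the coordinates of $\psi$ belonging to $E$, and $r_E$ measures what is left.

Fix $z$, omit it from the notation, and write $F=F(z)$. For $E\subset F$, equation (9) gives

$$x_F-x_E=\sum_{w\in F}\bigl[\psi_w(x_F)-\psi_w(x_E)\bigr]\xi_w+\sum_{w\in F\setminus E}\psi_w(x_E)\,\xi_w.$$

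Hence $\|x_F-x_E\|\leqslant\tfrac13\|x_F-x_E\|+qNr_E$. It follows that

$$(10)\qquad\|x_F-x_E\|\leqslant\tfrac32qNr_E,\qquad|\psi_w(x_F)-\psi_w(x_E)|\leqslant\tfrac12r_E\quad(w\in W).$$

Take first $E=\varnothing$. Then $x_E=b$ and $r_E\leqslant L\|\psi(b)\|$, so $\|x_F-b\|\leqslant\rho\|\psi(b)\|$. Since $z\in U$, this shows that $x_F\notin M(\psi)$. On the other hand, $G(z)$ is a convex cone, so it contains the point

$$(b,0)+\sum_{w\in F}\psi_w(x_F)(\xi_w,w)=\Bigl(x_F,\ \sum_{w\in F}\psi_w(x_F)w\Bigr).$$

If $r_F$ were zero, this point would be $(x_F,\psi(x_F))$, which is not in $G$. Therefore

$$(11)\qquad r_F>0.$$

Now define

$$(12)\qquad\Lambda(z)=\bigl\{w\in W\colon\ \psi_w(x_E(z))>\tfrac12r_E(z)\ \text{ for some } E\subset F(z)\bigr\}.$$

By the second inequality in (10), every $w\in\Lambda(z)$ has $\psi_w(x_F)>0$. So $\Lambda(z)\subset\operatorname{supp}\psi(x_F)$, which gives (L1).

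If $z'$ is near $z$, then $F(z')\supset F(z)$ by (5), and the strict inequalities in (12) persist by continuity. This gives (L2).

Finally, by (11), some $w\notin F$ has $\psi_w(x_F)=r_F>\tfrac12r_F$. This $w$ belongs to $\Lambda(z)$ but not to $K(z)$, which gives (L3). ∎

REMARKS. Equation (9) is an iteration of the kind used by Graves [8], and labelling by large coordinates is familiar from simplicial fixed point methods (see [13]). The additional step is to solve all the partial problems (9) together. Estimate (10) then makes their labels compatible, however different the sizes of the residuals $r_E$ may be.

The first paragraph of the proof works with any positive number in place of $\rho$. Hence the existence of an escape field does not depend on how $G$ is divided into pieces satisfying (H).

With $B=\{0\}$, Theorem 1 is an implicit function theorem together with its converse. Either every perturbation with small Lipschitz constant leaves a solution at distance $O(\|\psi(0)\|)$ from the origin, or a fixed neighbourhood of the origin can be cleared of solutions by perturbations of arbitrarily small Lipschitz norm.

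Only (H) has been used, and not the special form (3) of $G$. So the theorem applies also to the graph of $x\mapsto Ax+N_P(x)$, where $A$ is a matrix and $N_P$ is the normal cone map of a convex polyhedral cone $P\subset\mathbf R^m$. This is the linearization of a polyhedral variational inequality.

## 3. Local solvability and tangent cones

In the proofs of this section, a remainder may be assumed to have Lipschitz constant at most $1/(2\rho)$ on all of $X$. To arrange this, compose it with the radial retraction onto a small ball about $0$. The retraction has Lipschitz constant at most $2$, and $M(\psi)$ is unchanged near $0$. When $X$ is finite-dimensional, a remainder will be called *flat* if it is $C^\infty$ and all its derivatives vanish at $0$.

**THEOREM 2.** *Assume* (H), *and let $0\neq c\in Z$. The following statements are equivalent.*

(i) *The set $\{c\}$ carries no escape field.*

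(ii) *For every remainder $\psi$, and all sufficiently small $\alpha>0$,*

$$(13)\qquad\operatorname{dist}(\alpha c,M(\psi))\leqslant\rho\|\psi(\alpha c)\|.$$

(iii) *For every remainder, the constraints are locally solvable in the direction $c$.*

(iv) *For every remainder $\psi$, the vector $c$ is tangent to $M(\psi)$.*

*If $X$ is finite-dimensional, it is equivalent to require* (iv) *only for flat remainders.*

PROOF. Assume (i). Since $K(\alpha z)=K(z)$, no set $\{\alpha c\}$ with $\alpha>0$ carries an escape field. Theorem 1, with $B=\{\alpha c\}$, gives (13). Since $\psi(\alpha c)=o(\alpha)$, (ii) implies (iii), and (iii) clearly implies (iv).

Suppose that (i) fails, and let $u$ be an escape field on a set $U$ containing $(c,0)$. For $z=(x,y)\in G$ with $x\neq0$, put $\hat z=\|c\|\,\|x\|^{-1}z$. Then $z\mapsto u(\hat z)$ is an escape field on $\{z\in G\colon x\neq0,\ \hat z\in U\}$. This set is relatively open, is invariant under positive scaling, and omits the origin. Lemma 2 gives a remainder, flat in finite dimensions, for which $M(\psi)$ is a closed cone not containing $c$. So (iv) fails. ∎

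Thus the constraints are locally solvable for every remainder if and only if no nonzero point of $Z$ carries an escape field. Under (H), this is the weakest condition on the linearized system for which the conjecture of [2] is true. No bound on the solutions has to be assumed, since (13) is a consequence.

When local solvability fails, the directions which are lost can be described completely.

**THEOREM 3.** *Assume* (H), *and let $C$ be a closed cone with $0\in C\subset Z$. The following statements are equivalent.*

(i) *For some remainder $\psi$, the tangent cone to $M(\psi)$ is contained in $C$.*

(ii) *The set $Z\setminus C$ carries an escape field.*

(iii) *For some remainder $\psi$, $M(\psi)=C$.*

*If $X$ is finite-dimensional, the remainder in* (iii) *may be chosen flat.*

PROOF. Assume (i), and put

$$B=\{p\in Z\colon\operatorname{dist}(p,M(\psi))>\rho\|\psi(p)\|\}.$$

Statement (I) fails for this set. By Theorem 1 there is an escape field $u$ on some $U\supset B\times\{0\}$.

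Let $c\in X\setminus C$. Since $c$ is not tangent to $M(\psi)$, there is $\eta>0$ such that $\alpha d\notin M(\psi)$ whenever $\|d-c\|<2\eta$ and $0<\alpha<\eta$. For such $\alpha$, and $\|p-c\|<\eta$, it follows that $\operatorname{dist}(\alpha p,M(\psi))\geqslant\alpha\eta$. Also $\psi(\alpha p)=o(\alpha)$, uniformly for these $p$. Hence there are an open neighbourhood $V_c\subset X\setminus C$ of $c$, and a number $\alpha_c>0$, such that

$$\alpha p\in B\qquad(p\in V_c\cap Z,\ \ 0<\alpha\leqslant\alpha_c).$$

Average the numbers $\alpha_c$ by a partition of unity subordinate to the sets $V_c$. This gives a continuous positive function $a$ on $X\setminus C$. At each point $p$, the value $a(p)$ is at most $\alpha_c$ for some $c$ with $p\in V_c$. So $a(p)p\in B$ for all $p\in Z\setminus C$. Then $z=(x,y)\mapsto u(a(x)z)$ is an escape field on the relatively open set

$$\{z\in G\colon x\notin C,\ a(x)z\in U\},$$

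which contains $(Z\setminus C)\times\{0\}$. This proves (ii).

Assume (ii). Remove the closed set $C\times\{0\}$ from the domain of the escape field, and apply Lemma 2. This gives (iii), with a flat remainder in finite dimensions. Finally (iii) implies (i), because a closed cone is its own tangent cone at $0$. ∎

Since $G$ is a closed cone, every tangent cone lies in $Z$. So Theorem 3 lists all the tangent cones which the given first order data allow. In finite dimensions the list is the same for remainders satisfying (2), for $C^1$ remainders, and for flat ones.

## 4. Exact Lagrangian necessary conditions

Return to problem (1). Let $B_0$ be the set of *linearized descent directions*, namely those $d\in Z$ for which

$$(14)\qquad f'(0;d)<0,\qquad-g(0)-\beta g'(0;d)\in\operatorname{int}S\ \text{ for some }\beta>0.$$

No convexity is assumed of $f'(0;\cdot)$ or $g'(0;\cdot)$.

**THEOREM 4.** *Assume* (H) *and* (2). *If* (1) *has a local minimum at $0$, then there are a relatively open set $U\subset G$ containing $B_0\times\{0\}$, and a continuous map $u\colon U\to\mathbf R^m$, such that each $z\in U$ has a multiplier $\lambda\in\mathbf R^m$ satisfying*

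$$(15)\qquad\langle\lambda,y\rangle\geqslant0\ \text{ for all }(x,y)\in G(z),\qquad\langle\lambda,u(z)\rangle<0.$$

*Conversely, suppose that such $U$ and $u$ exist. Then there are functions $\tilde f,\tilde g,\tilde h$ of the kind allowed in* (1), *with the same values and directional derivatives at $0$ as $f,g,h$, for which $0$ is a strict global minimum.*

PROOF. Since $K(z)$ is a closed convex cone, (15) has a solution $\lambda$ exactly when $u(z)\notin K(z)$. So the stated condition says that $B_0$ carries an escape field. The directional derivatives of $f$ and $g$ are continuous and positively homogeneous. Hence $C=Z\setminus B_0$ is a closed cone containing $0$.

Let $0$ be a local minimum. The argument of [2, Theorem 1] shows that no $d\in B_0$ is tangent to $M(\psi)$. Indeed, suppose that $x_k=\alpha_kd_k\in M(\psi)$, with $\alpha_k\downarrow0$ and $d_k\to d$. The Lipschitz property gives, for large $k$,

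$$f(x_k)=f(0)+\alpha_kf'(0;d)+o(\alpha_k)<f(0),$$

$$-g(x_k)=\Bigl(1-\frac{\alpha_k}{\beta}\Bigr)(-g(0))+\frac{\alpha_k}{\beta}\bigl[-g(0)-\beta g'(0;d)+o(1)\bigr]\in S.$$

This contradicts minimality. So the tangent cone lies in $C$, and Theorem 3 gives the escape field.

For the converse, Theorem 3 gives a remainder $\tilde\psi$ with $M(\tilde\psi)=C$. Choose $e\in\operatorname{int}S$, and put

$$\tilde f(x)=f(0)+f'(0;x)+\|x\|^2,\qquad\tilde g(x)=g(0)+g'(0;x)+\|x\|^2e,\qquad\tilde h=\phi-\tilde\psi.$$

Let $x\neq0$ be feasible for the new problem. Then $x\in Z\setminus B_0$ and $-g(0)-g'(0;x)\in\operatorname{int}S$. By (14), $f'(0;x)\geqslant0$, and hence $\tilde f(x)>\tilde f(0)$. ∎

REMARKS. By the converse, Theorem 4 implies every necessary condition which is valid for this class of problems and uses only the values and directional derivatives at the point.

The first part of (15) says that $\lambda$ is a Fritz John multiplier for the convex system $G(z)$, with zero weight on $f$ and $g$. The second part ties together the multipliers of the different systems. With only one piece, the theorem gives the usual alternative that either $B_0$ is empty or (4) fails. If no nonzero point of $Z$ carries an escape field, it says that $B_0$ is empty.

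As a particular case, consider minimizing $f(x)$ over $\mathbf R^n$ subject to $F(x)\in D$. Let $f$ and $F$ be $C^1$, with $F(0)=0$ and $F'(0)=A$, and let $D$ be a finite union of convex polyhedral cones. For $s\in D$, let $D(s)$ be the intersection of those cones which contain $s$, and $D(s)^*$ its dual cone. The condition then asks for a continuous map $u(x,s)$, defined on a neighbourhood in $\mathbf R^n\times D$ of the set

$$\{(d,Ad)\colon Ad\in D,\ f'(0)d<0\},$$

such that at each point of this neighbourhood some $\lambda$ satisfies

$$A^T\lambda=0,\qquad\lambda\in D(s)^*,\qquad\langle\lambda,u(x,s)\rangle<0.$$

This is the strongest first order necessary condition for such programs with $C^1$ data. With the Euclidean norm and a flat $\tilde\psi$, the functions constructed in the proof are $C^\infty$. So it is also the strongest for $C^\infty$ data.

## 5. Finite tests

The condition of Theorem 2 can be made explicit in some cases. When the pieces are polyhedral, the question at a point $c\neq0$ reduces to a question at the origin, as follows. Discard the pieces not containing $(c,0)$, and add the line $\mathbf R(c,0)$ to each of the others. This changes neither $G$ nor $K(\cdot)$ near $(c,0)$, and the line may then be factored out.

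Two definitions are needed. Suppose first that $\pi$ has finite fibres on $G$, so that it is injective on each piece. A *cell* is a set $P\cap\pi^{-1}(\tau)$, where $P$ is a piece, $\tau\in\Theta$, and $\tau\subset\pi(P)$. It is mapped linearly and homeomorphically onto $\tau$. Call a cell $\sigma$ *good* if every cone of $\Theta$ properly containing $\pi(\sigma)$ is the image of a good cell containing $\sigma$. This is a definition by downward induction on dimension; all cells of dimension $m$ are good.

Suppose next that $m=2$. Each $w\in W$ then has two neighbouring generators $w^+$ and $w^-$. Call a connected component of $G\cap\pi^{-1}(w)$ *two-sided* if it meets a piece whose image contains $w^+$, and also a piece whose image contains $w^-$.

**THEOREM 5.** *Assume* (H).

(a) *Let $c\in Z$. Suppose that $(c,0)$ belongs to a set $R\subset G$ for which $\pi\colon R\to\mathbf R^m$ is an open map. Then $\{c\}$ carries no escape field.*

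(b) *Let $\pi$ have finite fibres on $G$. Then the following are equivalent: $\{0\}$ carries no escape field; a set $R$ as in* (a) *exists for $c=0$; the zero cell is good.*

(c) *Let $m=2$. Then $\{0\}$ carries no escape field if and only if $G\cap\pi^{-1}(w)$ has a two-sided component for every $w\in W$.*

PROOF. (a) Suppose that $u$ is an escape field on a set $U$ containing $(c,0)$. Consider the points $z=(x,y)\in R\cap U$ with $\operatorname{supp}y\subset\operatorname{supp}u(z)$. One of them is $(c,0)$. Choose one for which $\operatorname{supp}y$ has the most elements. Since $y\in K(z)$ and $u(z)\notin K(z)$, the inclusion of supports is proper, by (7).

For $t>0$, the vector $y'=y+tu(z)$ has the same support as $u(z)$. For small $t$, openness gives $z'\in R\cap U$ with $\pi z'=y'$, so near to $z$ that $\operatorname{supp}u(z')\supset\operatorname{supp}u(z)$. This contradicts the choice of $z$.

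(b) Suppose that the zero cell is good, and let $R$ be the union of the relative interiors of the good cells. Let $z$ be in the relative interior of a good cell $\sigma$. Each $y'$ near $\pi z$ lies in the relative interior of a cone $\tau\supset\pi(\sigma)$ of $\Theta$. There is a good cell containing $\sigma$ with image $\tau$. The preimage of $y'$ in that cell belongs to $R$ and is near $z$. So $\pi$ is open on $R$. In view of (a), it remains to construct an escape field when the zero cell is not good.

For each cell $\sigma$ which is not good, choose a cone $\tau(\sigma)\in\Theta$, properly containing $\pi(\sigma)$, which is not the image of any good cell containing $\sigma$. Given $z\in G$, let $\sigma_0$ be the zero cell. As long as $\tau(\sigma_j)\subset K(z)$, put

$$\sigma_{j+1}=G(z)\cap\pi^{-1}(\tau(\sigma_j)).$$

By injectivity of $\pi$ on the pieces, this is a cell. It contains $\sigma_j$ and has image $\tau(\sigma_j)$, so it is not good. The dimensions increase, so the process stops with some $\tau(\sigma_j)\not\subset K(z)$. Let $\Lambda(z)$ be the set of generators of this last cone.

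Then (L1) and (L3) hold. If $z'$ is near $z$, then $G(z')\supset G(z)$. By injectivity, the sequence for $z'$ begins with the sequence for $z$. Since the cones $\tau(\sigma_j)$ increase, (L2) holds. Lemma 2 gives an escape field on $G$.

(c) Suppose that some $w$ has no two-sided component. For each component $\Gamma$ of $G\cap\pi^{-1}(w)$, choose a neighbour $w_\Gamma$ of $w$ which lies in the image of no piece meeting $\Gamma$. If $w\notin K(z)$, put $\Lambda(z)=\{w\}$. Otherwise the nonempty convex set $G(z)\cap\pi^{-1}(w)$ lies in a single component $\Gamma$; put $\Lambda(z)=\{w,w_\Gamma\}$. Then (L1) and (L3) hold, and (L2) follows from (5). So there is an escape field on $G$.

Conversely, suppose that each generator has a two-sided component, and that $u$ is an escape field near the origin. Since $u(0)\neq0$, there is some $w\in\operatorname{supp}u(0)$. A two-sided component for $w$ is a connected finite union of closed convex sets. So it contains a path $\gamma$ joining points $z^+$ and $z^-$, where $z^\pm$ belongs to a piece $P^\pm$ whose image contains $w^\pm$.

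Take $s>0$ so small that $u$ is defined on $s\gamma$, with $w\in\operatorname{supp}u$ there. On $s\gamma$ we have $w\in K(z)$, so $\operatorname{supp}u(z)$ is $\{w,w^+\}$ or $\{w,w^-\}$. By continuity it is constant, say $\{w,w^+\}$. Choose $v\in P^+$ with $\pi v=w^+$, and put $z=sz^++tv$ with $t>0$ small. Then $\pi z$ and $u(z)$ both have support $\{w,w^+\}$. By (7), $u(z)\in K(z)$, which is a contradiction. ∎

The proof of (a) resembles the order-theoretic fixed point argument of Abian and Brown [1]. Unlike the usual regularity theorems, (a) does not require $R$ to be closed, and it assumes no rate of openness.

No algorithm is claimed for deciding whether an escape field exists in general. The analogous robustness problem for continuous perturbations is undecidable [5]. Nothing is proved here when (H) fails, or when $h$ has infinite-dimensional range.

## 6. Examples

Identify $\mathbf R^2$ with $\mathbf C$. Let $k_0,k_1,\dots,k_n=k_0$, with $n\geqslant3$, be integers such that $|k_{j+1}-k_j|\leqslant1$. Let $\phi_0\colon\mathbf C\to\mathbf C$ send the $j$th of the $n$th roots of unity to $i^{k_j}$, and be real-linear on the sectors between consecutive roots. Take

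$$X=\mathbf C\times\mathbf R,\qquad\phi(x,t)=\phi_0(x),\qquad T=\{0\},\qquad\Delta=X.$$

The map $\phi_0$ vanishes only at $0$, so $Z$ is the $t$-axis. The pieces lie over the sectors, and $\Theta$ may be taken to be the fan of quadrants.

Put $\ell=\max k_j-\min k_j$. Condition (4) holds exactly when $\ell\geqslant4$. In that case $\phi$ also has a bounded right inverse, since $|\phi_0(x)|$ is at least a constant multiple of $|x|$.

The components of the fibres of $\phi_0$ over the generators correspond to the maximal runs of equal terms in the cyclic sequence $(k_j)$. A run is two-sided when one adjacent term is larger and the other smaller. Such a run with value $k$ exists exactly when $\min k_j<k<\max k_j$. All four residues modulo $4$ are needed. By Theorems 2 and 5(c), *the system is locally solvable for every remainder if and only if $\ell\geqslant5$.*

EXAMPLE 1. Take the cyclic sequence $0,1,2,3,4,3,2,1$, for which $\ell=4$. The failure of local solvability can be seen directly. Here $\operatorname{Im}\phi_0(x)\geqslant0$ when $\operatorname{Re}x>0$, and $\operatorname{Im}\phi_0(x)\leqslant0$ when $\operatorname{Re}x<0$, while $\phi_0(x)=-|x|$ when $\operatorname{Re}x=0$. So the equation

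$$\phi_0(x)=t^2(1-i\operatorname{Re}x)$$

has no solution with $t\neq0$. Thus (4), a bounded right inverse, and a polynomial remainder do not together imply local solvability. For $T=\{0\}$, a bounded right inverse is the solvability hypothesis used in the proof of Theorem 4 of [2]. Step (42) of that proof is valid for linear $\phi$, but not for a general positively homogeneous $\phi$.

EXAMPLE 2. Take the cyclic sequence $0,1,2,3,4,5,4,3,2,1$, with each term written twice. Then $\ell=5$, so the constraint is locally solvable for every remainder. In particular, the origin never minimizes $f(x,t)=t$ locally, subject to this constraint.

Neither regularity nor degree detects this. Each piece has its image in a quadrant, and so has a Fritz John multiplier. Each point mapped by $\phi_0$ to the positive real axis has a neighbourhood mapped to one side of that axis. Hence $\phi$ is not metrically regular at any point of $Z$, and even the hypothesis of Theorem 5(a) fails.

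Finally, $\phi_0$ has degree zero. So it agrees outside the unit disc with a Lipschitz map $\Phi$ having no zeros. Put $h(x,t)=t^2\Phi(x/t^2)$ for $t\neq0$, and $h(x,0)=\phi_0(x)$. This function is locally Lipschitz, differs from $\phi$ by $O(t^2)$, and vanishes only at the origin. The bound (2) therefore changes the answer, and it cannot be replaced in Theorems 2 to 4 by a bound on the size of the remainder alone.
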